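# Limits of entropic regularisation in a growth MFG with common external variable: the production threshold $n/e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks when a large entropic investment cost enforces uniqueness in the $n$-sector mean-field growth game of Lavigne, Petit and Warin. We work under their standing assumptions, with a bounded marginal terminal reward. If production never falls below $n/e$, the equilibrium is unique for every sufficiently large entropic weight $\theta$. This constant is optimal: for each smaller floor and each horizon, we construct a smooth economy with exactly one equilibrium for small $\theta$ and uncountably many strong equilibria for every large $\theta$.

We then compute the worst-case horizon of uniqueness when the floor exceeds $n/e$ and the volatility of capital satisfies $\sigma^2<2\delta+\rho$, where $\delta$ and $\rho$ are the depreciation and discount rates. Let $\mu$ bound the rate at which the externality amplifies perturbations. For large $\theta$, this horizon is infinite if $\mu<\delta+\rho$, and equals $\ln\theta/(\mu-\delta-\rho)+O(1)$ if $\mu>\delta+\rho$. The examples, and hence the optimality statements, use two externality components: a pollution stock of arbitrary volatility and a noise-free component that records time.

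## 1 Introduction

Mean-field games (MFGs) give unambiguous predictions only when their equilibrium is unique, and uniqueness can fail even for smooth data [4]. With common noise, uniqueness also provides the usual route from weak to strong equilibria [6].

Lavigne, Petit and Warin [13] introduced a growth model in which countries invest in $n$ sectors and interact through a noisy common externality. Investment is limited by production and carries an entropic adjustment cost of weight $\theta$. They obtain uniqueness under a contraction condition, or under a monotonicity condition in the spirit of Bertucci and Meynard [5]. In [13, Section 4.4], they discuss three regimes favouring contraction: a short horizon, weak interaction, and large $\theta$. The last is supported by an informal argument. It is attractive because it appears to restrict neither the horizon nor the economy.

Such a principle is well established when the entropy is that of a probability distribution on a fixed action set. High temperature then yields contraction; see Cui and Koeppl [7], Anahtarci, Kariksiz and Saldi [2], and Akbas et al. [1]. Yan, Aydın and Başar [18] recently obtained contraction independently of the horizon for discounted games in continuous time. These results do not cover [13], where the entropy applies to an unnormalised investment vector under a state-dependent budget.

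**Contributions.** The entropy $-\sum_i a^i\ln a^i$ is maximal at $a=(1/e,\dots,1/e)$, a plan that costs $n/e$. We show that large regularisation guarantees uniqueness precisely when this plan is always affordable. Let $m$ be a lower bound on production and $T$ the horizon. Under the assumptions of Section 4.1, we prove the following.

1. If $m\ge n/e$, there is exactly one equilibrium for large $\theta$. A deficit $n/e-m$ that is exponentially small in $T$ is also allowed (Theorem 4.1).
2. If $m<n/e$, increasing $\theta$ can destroy uniqueness in a fixed smooth economy, on any prescribed horizon (Theorem 5.1). The third regime of [13] therefore needs an additional hypothesis.
3. If $m>n/e$ and $\sigma^2<2\delta+\rho$, we determine how long uniqueness lasts for large $\theta$. It holds on all horizons if $\mu<\delta+\rho$. If $\mu>\delta+\rho$, the worst-case horizon is $\ln\theta/(\mu-\delta-\rho)+O(1)$ (Theorems 4.2 and 5.2).

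The sufficient conditions in the third item do not involve the common noise volatility, whereas the contraction constant of [13] grows exponentially with its square.

The negative statements assume that one component of the externality is noise-free, so that it can serve as a clock. The pollution stock itself has arbitrary volatility. This is the main difficulty, since noise can restore uniqueness [9], in particular through contagion from rare events [10]. We control this contagion by adapting Morris's argument that contagion thresholds are at most $1/2$ [14]; see also Kajii and Morris [11].

Several other ingredients have precedents. Lattice methods for strong equilibria were developed by Dianetti [8], and our first contraction is of the weak-coupling type studied by Pardoux and Tang [15]. The economic mechanism is a form of the defensive expenditure studied by Antoci and Bartolini [3]. Kubler [12] computes multiple equilibria in a different climate-economy model.

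**Policy implication.** A stiff adjustment cost does not by itself justify treating a computed transition path as the only one. Whether it does depends on the number of sectors and on the unit of investment. With the entropy $-\sum_i a^i\ln(a^i/a_0)$, rescaling turns the threshold into $na_0/e$.

**Structure of the paper.** Sections 2 and 3 fix the notation and recall the model. Section 4 contains the uniqueness results. Section 5 constructs the examples and derives the matching bounds.

## 2 Notations

Vectors carry the norm $|x|=\sum_i|x^i|$, and Lipschitz constants refer to this norm. We write $\partial_i$ for the derivative in $k^i$ and $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$. The letter $e$ always denotes Euler's number. Given two objects $x$ and $\tilde x$, we set $\Delta x=\tilde x-x$. Throughout, $\varepsilon=1/\theta$.

## 3 Technological investment model

**Stochastic context.** We work on a product space $(\Omega^0\times\Omega^1,\mathbb P^0\otimes\mathbb P^1)$. The first factor carries a $d$-dimensional Brownian motion $W^0$, and the second an $n$-dimensional Brownian motion $W$. Let $\mathbb F^0$ and $\mathbb F$ be the completed filtrations of $W^0$ and $(W^0,W)$. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$ and $\mathbb E^0_t=\mathbb E[\,\cdot\,|\mathcal F^0_t]$.

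Let $\mathcal P$ be the set of $\mathbb F^0$-progressive, $\mathbb R^d_+$-valued processes $p$ with $\sup_t\|p_t\|_2<\infty$.

### 3.1 Representative country

Capital evolves according to
$$
dk^i_t=(a^i_t-\delta_ik^i_t)\,dt+\sigma_ik^i_t\,dW^i_t,\qquad k_0=\kappa\in(0,\infty)^n. \tag{3.1}
$$
Given $p\in\mathcal P$, a control is admissible if it is $\mathbb F$-progressive, square integrable, $\mathbb R^n_+$-valued, and satisfies $|a_t|\le F(k_t,p_t)$. The country maximises
$$
J[p](a)=\mathbb E\Big[\int_0^Te^{-\rho t}\Big(u\big(F(k_t,p_t)-|a_t|\big)-\theta\sum_ia^i_t\ln a^i_t\Big)dt+e^{-\rho T}g(k_T,p_T)\Big].
$$

We assume $\rho\ge0$ and label the sectors so that $\delta:=\delta_1=\min_i\delta_i>0$. Put $\sigma=\max_i|\sigma_i|$, $\beta=\delta+\rho$, and
$$
G^i_{t,s}=\exp\big(\sigma_i(W^i_s-W^i_t)-(\delta_i+\sigma_i^2/2)(s-t)\big),\qquad D^i_{t,s}=e^{-\rho(s-t)}G^i_{t,s}.
$$
Then, for $t\le s$,
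$$
k^i_s=G^i_{t,s}k^i_t+\int_t^sG^i_{t',s}\,a^i_{t'}\,dt'. \tag{3.2}
$$

### 3.2 Externality and equilibrium

The externality generated by a control solves
$$
dp^j_t=\Phi^j(v_t,p_t)\,dt+\gamma_jp^j_t\,dW^{0,j}_t,\qquad v_t=\mathbb E^0_t[\phi(k_t)],\qquad p_0=\eta\in\mathbb R^d_+. \tag{3.3}
$$

**Definition 3.1.** An equilibrium is a pair $(a,p)$ such that $a$ maximises $J[p]$ and $p$ is generated by $a$.

All equilibria in this article are strong, since the filtrations are Brownian.

## 4 Mathematical analysis

We first describe the best response. We then prove uniqueness down to the threshold $n/e$, and finally study long horizons above it.

### 4.1 Assumptions

We call $n,d,u,\rho,\kappa,(\delta_i),(\sigma_i),(\gamma_j)$ the *structural parameters*, and $(F,g,\phi,\Phi,\eta)$ an *economy*.

**Assumptions on the utility function.** The function $u\in C^2((0,\infty))$ is increasing and strictly concave, $u'(0+)=\infty$, and $u''$ is bounded on $[c,\infty)$ for each $c>0$.

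**Assumptions on the economy.** For $m>0$, $L\ge1$ and $\mu\ge0$, the class $\mathcal C(m,L,\mu)$ is defined by three conditions.

- $F$ and $g$ are $C^{1,1}$ on $\mathbb R^n_+\times\mathbb R^d_+$, non-decreasing and concave in $k$, with $F\ge m$ and $g\ge0$.
- $F$, $\nabla_kF$, $\nabla_kg$ and $\phi:\mathbb R^n_+\to\mathbb R^d_+$ are $L$-Lipschitz, and $\partial_ig\le L$.
- $\Phi$ is Lipschitz, with constant at most $L$ in $v$. It satisfies $\Phi^j\ge0$ when $p^j=0$, and
$$
\sum_j\operatorname{sgn}(\Delta p^j)\big(\Phi^j(v,\tilde p)-\Phi^j(v,p)\big)\le\mu|\Delta p|.
$$

These are the standing assumptions of [13] with the constants named. We have made explicit the bound on $\nabla_kg$, which is used in [13, Proposition 4.3], and the boundary condition that keeps $p$ non-negative. Every Lipschitz drift satisfies the last inequality for some $\mu$. The drift $0.3v-0.1p$ simulated in [13] satisfies it with $\mu=0$.

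Consider two solutions of (3.3), with inputs $v$ and $\tilde v$. The quotient of $\Delta p^j$ by the stochastic exponential of $\gamma_jW^{0,j}$ is absolutely continuous. Applying the product rule to its absolute value gives
$$
d|\Delta p_t|\le\big(\mu|\Delta p_t|+L|\Delta v_t|\big)dt+\sum_j\gamma_j|\Delta p^j_t|\,dW^{0,j}_t. \tag{4.1}
$$

### 4.2 Regularity of the optimal control variable

We divide the adjoint variable by $\theta$. For a production level $f>0$ and $y\in\mathbb R^n$, the first-order conditions become
$$
a^i=e^{y^i-\lambda-1},\qquad c=f-|a|>0,\qquad\lambda=\varepsilon u'(c). \tag{4.2}
$$

**Lemma 4.1.** *System (4.2) has a unique solution $\lambda=\Lambda(f,y)$, $a=A(f,y)$. These maps are $C^1$, and*
$$
d\Lambda=\pi\,(a\cdot dy-df),\qquad dA^i=a^i(dy^i-d\Lambda),\qquad\pi=\frac{\varepsilon|u''(c)|}{1+\varepsilon|u''(c)|\,|a|}. \tag{4.3}
$$
*Set $\lambda_*=\Lambda(m,0)$. On $[m,\infty)\times[0,\bar y]^n$ we have $0<\Lambda\le\lambda_*+\bar y$. On that set, $\Lambda$ and $A$ are bounded and Lipschitz, with constants depending only on $n$ and an upper bound for $\lambda_*+\bar y$. Finally,*
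$$
\Lambda(f,0)>\ln\frac n{ef},\qquad\lim_{\theta\to\infty}\Lambda(f,0)=\Big(\ln\frac n{ef}\Big)^+. \tag{4.4}
$$

*Proof.* On the half-line where $c>0$, the function $\lambda\mapsto\lambda-\varepsilon u'(c)$ increases from $-\infty$ to $+\infty$ with derivative at least one. This gives existence and uniqueness, and the implicit function theorem gives (4.3).

Since $\pi|a|\le1$, we obtain $\Lambda\le\lambda_*+\bar y$. Hence $e^{-\lambda_*-\bar y-1}\le a^i\le e^{\bar y-1}$, which bounds every coefficient in (4.3).

The inequality in (4.4) restates $c>0$. If $\Lambda(f,0)$ exceeds the claimed limit by $x>0$, then $c\ge f(1-e^{-x})$. Thus $x\le\varepsilon u'(f(1-e^{-x}))$, which is impossible for large $\theta$. ∎

When $f<n/e$, (4.4) shows that consumption at $y=0$ tends to zero. Its lower bound is then not uniform in $\theta$, and this is where the informal argument of [13] fails. By contrast, if $ne^{\bar y-1}<f_0$, then $c\ge f_0-ne^{\bar y-1}$ for $f\ge f_0$ and $y\in[0,\bar y]^n$. Therefore
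$$
\Lambda+\pi\le C\varepsilon\quad\text{on }[f_0,\infty)\times[0,\bar y]^n. \tag{4.5}
$$

### 4.3 Stochastic maximum principle

The sufficiency part below is the standard verification argument [16], also used in [13]. We include existence because we need the best response for all parameter values.

**Lemma 4.2.** *For each $p\in\mathcal P$, there is a unique optimal control. It is characterised by the existence of a bounded process $Y\ge0$ such that*
$$
\begin{aligned}
&a_t=A(F(k_t,p_t),Y_t),\qquad\lambda_t=\Lambda(F(k_t,p_t),Y_t),\\
&Y^i_t=\mathbb E_t\Big[\varepsilon D^i_{t,T}\,\partial_ig(k_T,p_T)+\int_t^TD^i_{t,s}\lambda_s\,\partial_iF(k_s,p_s)\,ds\Big].
\end{aligned}\tag{4.6}
$$
*The process $Y$ has a continuous version, and*
$$
0\le Y^i_t\le(\lambda_*+\varepsilon L)e^{L(T-t)}-\lambda_*. \tag{4.7}
$$

*Proof. Step 1: A truncated problem.* Fix $\underline c\in(0,m/2)$ and put $\bar\lambda=\varepsilon u'(\underline c)$. Let $\hat u$ be the $C^1$ function that equals $u$ on $[\underline c,\infty)$ and is affine below $\underline c$. Replace $u$ by $\hat u$, and replace the budget constraint by
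$$
e^{-\bar\lambda-1}\le a^i_t\le e^{L(\varepsilon+T\bar\lambda)}.
$$
The criterion is concave and continuous on a bounded, closed, convex subset of $L^2(dt\otimes d\mathbb P)$. It therefore has a maximiser $a$.

Put $c_t=F(k_t,p_t)-|a_t|$ and $\lambda_t=\varepsilon\hat u'(c_t)$, and define $Y$ by the second line of (4.6). Then $0\le Y^i\le L(\varepsilon+T\bar\lambda)$. By (3.2) and Fubini's theorem, the derivative of $\varepsilon$ times the criterion in a direction $\alpha$ is
$$
\mathbb E\int_0^Te^{-\rho t}\sum_i\big(Y^i_t-\lambda_t-1-\ln a^i_t\big)\alpha^i_t\,dt. \tag{4.8}
$$
The control $\hat a^i=e^{Y^i-\lambda-1}$ satisfies the new constraint. Taking $\alpha=\hat a-a$ shows that $a=\hat a$.

*Step 2: Removal of the truncation.* Either $c_t\ge m/2$ or $|a_t|\ge m/2$. Hence
$$
\lambda_t\le C_1+\max_iY^i_t,\qquad C_1=\max\Big\{\varepsilon u'(m/2),\ \ln\frac{2n}{em}\Big\}.
$$
The function $\bar Y(t)=\operatorname{ess\,sup}\max_i\sup_{s\ge t}Y^i_s$ thus satisfies
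$$
\bar Y(t)\le\varepsilon L+L\int_t^T(C_1+\bar Y(s))\,ds.
$$
Grönwall's lemma gives $\lambda_t\le(C_1+\varepsilon L)e^{LT}$. For small $\underline c$, this is less than $\bar\lambda$. Then $c_t>\underline c$, so $a$ is admissible and (4.6) holds. Repeating the estimate with $\lambda_*$ in place of $C_1$ gives (4.7). Continuity follows from the continuity of Brownian martingales.

*Step 3: Verification.* Suppose that $a$ satisfies (4.6), and let $\tilde a$ be admissible. By concavity, $\varepsilon(J[p](\tilde a)-J[p](a))$ is at most (4.8) with $\alpha=\tilde a-a$, which vanishes. The inequality is strict unless $\tilde a=a$, because the entropy is strictly concave. ∎

### 4.4 Strong existence and uniqueness down to the threshold

At $m=n/e$, the coefficient $\pi$ need not be small. The proof below uses the fact that, where it is not small, either marginal productivity or capital is small.

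**Theorem 4.1.** *There is a constant $C$, depending only on the structural parameters, $L$ and $\mu$, with the following property. For every $T>0$ there is $\theta_0$ such that, if*
$$
\theta\ge\theta_0\qquad\text{and}\qquad m\ge\frac ne-e^{-C(1+T)},
$$
*then every economy in $\mathcal C(m,L,\mu)$ has exactly one equilibrium on each horizon at most $T$.*

*Proof.* We write $C_T$ for constants of the form $e^{C(1+T)}$. All estimates remain valid on shorter horizons. Let $r\in(0,1)$ be chosen later, and put $\bar y=r^2/(2n)$. Assume for now that
$$
m\ge\frac ne-r^2,\qquad(\lambda_*+\varepsilon L)e^{LT}\le\bar y,\qquad\varepsilon\sup_{c\ge r^2/2}|u''(c)|\le r. \tag{4.9}
$$
The constants below do not depend on $r$, $m$ or $\theta$.

*Step 1: The fixed-point map.* Let $\mathcal K$ be the set of progressive processes satisfying (4.7). It is complete for the norm $\|Y\|=\sup_t\|Y_t\|_2$.

Given $Y\in\mathcal K$, solve the Lipschitz system (3.1), (3.3) with $a=A(F(k,p),Y)$. Put $\lambda=\Lambda(F(k,p),Y)$, and let $\Theta(Y)$ be the right-hand side of the second line of (4.6). Since $\lambda_t\le(\lambda_*+\varepsilon L)e^{L(T-t)}$, the map $\Theta$ preserves $\mathcal K$. By Lemma 4.2, its fixed points correspond exactly to equilibria.

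For two inputs, put $Z_s=|\Delta Y_s|+|\Delta k_s|+|\Delta p_s|$. Lemma 4.1, inequality (4.1), Itô's formula and Grönwall's lemma give
$$
\sup_s\|Z_s\|_2\le C_T\|\Delta Y\|.
$$

*Step 2: The driver.* Fix $(s,\omega)$, and write $F,\tilde F$ for the two production levels. By symmetry, assume $F\le\tilde F$. Since $\tilde\lambda\le\bar y\le r$,
$$
|\Delta(\lambda\,\partial_iF)|\le|\Delta\lambda|\,\partial_iF(k_s,p_s)+LrZ_s.
$$

Suppose first that $F\ge n/e+r^2$. Along the segment from $(F,Y)$ to $(\tilde F,\tilde Y)$, consumption is at least
$$
\frac ne+r^2-ne^{\bar y-1}\ge r^2-n\bar y=\frac{r^2}2.
$$
Thus $\pi\le r$ on that segment, and $|\Delta\lambda|\le CrZ_s$.

Otherwise, we use $|\Delta\lambda|\le CZ_s$. Concavity and monotonicity give
$$
k^i_s\,\partial_iF(k_s,p_s)\le F(k_s,p_s)-F(0,p_s)\le2r^2,
$$
so either $\partial_iF\le2r$ or $k^i_s\le r$.

Both controls have all components at least $e^{-2}$. By (3.2), for $t<s$ both capitals in sector $i$ therefore exceed $\underline k^i_{t,s}=e^{-2}\int_t^sG^i_{t',s}\,dt'$. In all cases,
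$$
|\Delta(\lambda\,\partial_iF)_s|\le C\big(r+\mathbf 1_{\{\underline k^i_{t,s}\le r\}}\big)Z_s. \tag{4.10}
$$

*Step 3: Contraction.* The inequalities of Markov and Jensen give
$$
\mathbb P(\underline k^i_{t,s}\le r)\le\frac{e^2r}{(s-t)^2}\int_t^s\mathbb E\big[1/G^i_{t',s}\big]dt'\le\frac{C_Tr}{s-t}.
$$
Consequently,
$$
\big\|D^i_{t,s}\mathbf 1_{\{\underline k^i_{t,s}\le r\}}\big\|_2\le C_T\,r^{1/4}(s-t)^{-1/4}.
$$
The pair $(D^i_{t,s},\underline k^i_{t,s})$ is independent of $\mathcal F_t$. Insert (4.10) in (4.6), apply the conditional Cauchy–Schwarz inequality, and integrate in $s$. Using $\varepsilon\le r$ for the terminal term, we find
$$
\|\Delta\Theta(Y)\|\le C_T\,r^{1/4}\|\Delta Y\|.
$$
Choose $r=(2C_T)^{-4}$, so that $\Theta$ is a contraction.

It remains to ensure (4.9). The classes are nested, so it suffices to treat $m=n/e-e^{-C(1+T)}$. For large $C$, we have $m\ge n/e-r^2$ and $\ln(n/(em))<\bar ye^{-LT}$. By (4.4), conditions (4.9) then hold for all large $\theta$. ∎

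### 4.5 Long horizons above the threshold

To obtain the exact rate, we use a supremum over the idiosyncratic noise and an $L^1$ norm over the common noise.

**Theorem 4.2.** *Assume $m>n/e$ and $\sigma^2<2\delta+\rho$. There are constants $\theta_0$ and $C$, independent of $T$ and $(\gamma_j)$, such that for $\theta\ge\theta_0$ every economy in $\mathcal C(m,L,\mu)$ has exactly one equilibrium in each of the following cases:*

1. *$\mu<\beta$ and $T$ is arbitrary;*
2. *$\mu>\beta$ and $T\le\dfrac{\ln\theta}{\mu-\beta}-C$.*

*Proof.* Constants in this proof are independent of $T$, $\theta$ and $(\gamma_j)$.

*Step 1: Uniform bounds.* Fix $y_0\in(0,1]$ with $ne^{y_0-1}<m$. By (4.3) and (4.5), every best response satisfies $\lambda_t\le C\varepsilon+(\bar Y(t)-y_0)^+$. Since $\mathbb E D^i_{t,s}\le e^{-\beta(s-t)}$,
$$
\bar Y(t)\le C\varepsilon+L\int_t^T(\bar Y(s)-y_0)^+\,ds.
$$
If $C\varepsilon\le y_0$, Grönwall's lemma yields $\bar Y\le y_0$. The best responses to $p,\tilde p\in\mathcal P$ therefore satisfy
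$$
\begin{aligned}
|\Delta a|&\le C|\Delta Y|+C\varepsilon(|\Delta k|+|\Delta p|),\\
|\Delta(\lambda\,\partial_iF)|&\le C\varepsilon(|\Delta Y|+|\Delta k|+|\Delta p|).
\end{aligned}\tag{4.11}
$$

*Step 2: The backward estimate.* For a small constant $\iota\in(0,1)$, define the bounded $\mathbb F^0$-adapted process
$$
\psi_t=\big\|(|\Delta Y_t|-\iota|\Delta k_t|)^+\big\|_{L^\infty(\mathbb P^1)}.
$$
It is measurable, being a limit of $L^j(\mathbb P^1)$ norms, and $|\Delta Y_t|\le\iota|\Delta k_t|+\psi_t$. Write $\int_t^Tf(s)\,d^+s=\int_t^Tf(s)\,ds+f(T)$, and set
$$
N^i_t=\int_t^T\mathbb E_t\big[D^i_{t,s}|\Delta k_s|\big]d^+s,
$$
$$
U_t=\int_t^Te^{-\beta(s-t)}\mathbb E^0_t[\psi_s]\,ds+\int_t^Te^{-\beta(s-t)}\mathbb E^0_t|\Delta p_s|\,d^+s.
$$
The processes $\psi$ and $\Delta p$ are independent of $W$. Hence (4.6) and (4.11) give $|\Delta Y^i_t|\le C\varepsilon(N^i_t+U_t)$.

For all $i,j$, we have $\mathbb E[D^i_{t,s}G^j_{t,s}]\le e^{-(2\delta+\rho-\sigma^2)(s-t)}$, which decays exponentially. Using (3.2), the identity $D^i_{t,s}=D^i_{t,t'}D^i_{t',s}$ and then (4.11), we obtain
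$$
N^i_t\le C|\Delta k_t|+C\int_t^T\mathbb E_t\big[D^i_{t,s}|\Delta a_s|\big]ds\le C|\Delta k_t|+C(\iota+\varepsilon)N^i_t+CU_t,
$$
with $C$ independent of $\iota$. For small $\iota$ and $\varepsilon$, the middle term can be absorbed, and $|\Delta Y_t|\le C\varepsilon(|\Delta k_t|+U_t)$.

If also $C\varepsilon\le\iota$, it follows that $\psi_t\le C\varepsilon U_t$. Put $P(t)=\mathbb E|\Delta p_t|$. Taking expectations and applying Grönwall's lemma gives
$$
\mathbb E\psi_t\le C\varepsilon\int_t^Te^{-(\beta-C\varepsilon)(s-t)}P(s)\,d^+s. \tag{4.12}
$$

*Step 3: The forward estimate.* We may assume $C(\iota+\varepsilon)\le\delta/2$. Then (3.2), (4.11) and Grönwall's lemma give
$$
\mathbb E|\Delta k_t|\le C\int_0^te^{-\delta(t-s)/2}\big(\mathbb E\psi_s+\varepsilon P(s)\big)ds.
$$
Let $\Psi(p)$ be the externality generated by the best response to $p$. The stochastic integral in (4.1) has zero mean, so
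$$
\mathbb E|\Delta\Psi(p)_t|\le C\int_0^te^{\mu(t-s)}\big(\mathbb E\psi_s+\varepsilon P(s)\big)ds. \tag{4.13}
$$

*Step 4: Contraction.* We use the norm $\sup_te^{-\alpha t}\mathbb E|p_t|$ and combine (4.12) with (4.13).

If $\mu<\beta$, take $\alpha=(\mu+\beta)/2$. For small $\varepsilon$, the Lipschitz constant of $\Psi$ is at most $C\varepsilon$.

If $\mu>\beta$, take $\alpha=\mu$. The Lipschitz constant is then at most $C\varepsilon e^{(\mu-\beta+C\varepsilon)T}$. In the stated range of horizons, $\varepsilon T$ is bounded. This Lipschitz constant is therefore less than one when the constant in the statement is large enough.

Finally, the optimal controls are uniformly bounded. Thus $\Psi$ takes values in a set of the form $\{p\in\mathcal P:\sup_t\|p_t\|_2\le C'\}$, where $C'$ may depend on all the data. This set is complete for our norm by Fatou's lemma, and Banach's theorem applies. ∎

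## 5 Economies with multiple equilibria

Throughout this section we assume
$$
d\ge2\qquad\text{and}\qquad\gamma_2=0. \tag{T}
$$
The volatility $\gamma_1$ is arbitrary. In the examples, capital of the first type protects its owner against future pollution. Accumulating too much of it early triggers that pollution.

### 5.1 Framework

Set $\eta^2=0$ and $\Phi^2=1$, so that $p^2_t=t$. Dependence on $t$ below means dependence on $p^2$, and the examples are therefore autonomous, as in [13]. Any further components have zero drift and play no role.

We write $q=p^1$ and take $\phi(k)=(k^1,0,\dots,0)$. Only the first sector enters $F$ and $g$, so $Y^i=0$ for $i\ge2$. We drop the superscript $1$ from $k,a,Y,v,G,D$.

**Production and terminal reward.** Fix $\tau\in(0,T/3]$ and $\mu\ge0$. Put $h(q)=1-e^{-q}$ and
$$
R=10^3\sup_{s\le T}\Big(1+\kappa^1e^{(\sigma^2-\delta)s}+\int_0^se^{(\sigma^2-\delta)t}dt\Big).
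$$

*Family I, for $m<n/e$.* Take $g=0$ and
$$
F=F_0(t)+bR\,\vartheta(t)\big(1-e^{-k/R}h(q)\big),\qquad0<b\le\tfrac12.
$$
Here $F_0$ is smooth and non-increasing, equals $n$ on $[0,\tau]$ and $m$ on $[2\tau,\infty)$, and satisfies $|F_0'|\le2n/\tau$. Also $\vartheta(t)=\vartheta_0(T-t)$, where $\vartheta_0$ is a smooth probability density with compact support in $(0,\tau)$.

*Family II, for $m>n/e$.* Take $F=m$ and $g=R\big(1-e^{-k/R}h(q)\big)$.

In both families, production on $[0,\tau]$ is a constant $f_0>n/e$. On this interval,
$$
a_t=A_0(Y_t),\qquad A_0(y):=A^1\big(f_0,(y,0,\dots,0)\big).
$$
The adjoint equation reads
$$
Y_t=\mathbb E_t\int_{[t,T]}\ell_s\,D_{t,s}\,e^{-k_s/R}h(q_s)\,\nu(ds). \tag{5.1}
$$
In Family I, $\nu(ds)=\vartheta(s)\,ds$ and $\ell_s=b\lambda_s$. In Family II, $\nu$ is the unit mass at $T$ and $\ell_s=\varepsilon$.

Fix $y_1\in(0,10^{-4}]$ with $ne^{y_1-1}<f_0$, taking $y_1=10^{-4}$ in Family I. Since $A_0'=a(1-\pi a)$, estimate (4.5) gives
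$$
|eA_0'(y)-1|\le10^{-3}\qquad(0\le y\le y_1) \tag{5.2}
$$
for all $\theta$ above a bound independent of $T$.

**Drift of the externality.** Define
$$
\Gamma_{t,s}=e^{\gamma_1(W^{0,1}_s-W^{0,1}_t)+(\mu-\gamma_1^2/2)(s-t)},\qquad H(x)=\int e^{-\beta s}\,\mathbb E[h(x\Gamma_{\tau,s})]\,\nu(ds).
$$
The function $H$ is increasing and concave, with $H(0)=0$. It is therefore subadditive, and
$$
\min(1,x)\le H(zx)/H(z)\le\max(1,x)\qquad(x\ge0,\ z>0). \tag{5.3}
$$

Let $w$ be the probability density on $[0,\tau]$ proportional to $e^{(\delta+\beta)s}$. Choose $0<s_0<t_0<\tau$ such that
$$
\int_{s_0}^{t_0}w(s)\,ds\ge0.99,\qquad\sup_{t_0\le t\le\tau}\mathbb E|\Gamma_{t,\tau}-1|\le10^{-5}.
$$
Let $\zeta$ be a smooth probability density with compact support in $(t_0,\tau)$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0.8]$ and to $1$ on $[0.9,\infty)$. For fixed $\tau$, these choices do not depend on $T$ or $\theta$.

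Given parameters $z,\ell>0$ and $\bar a\in(0,1]$, set
$$
M=\frac{\ell H(z)}e\int_0^\tau e^{(\delta+\beta)s}ds,\qquad\bar v(t)=e^{-\delta t}\Big(\kappa^1+\bar a\int_0^te^{\delta s}ds\Big),
$$
$$
\Phi^1(v,q,t)=\mu q+z\,\zeta(t)\,\chi\Big(\frac{e^{\delta t}(v-\bar v(t))}M\Big). \tag{5.4}
$$
Finally, choose $\eta^1>0$ so small that $\mathbb EH(\eta^1\Gamma_{0,\tau})\le10^{-5}H(z)$.

The resulting economy is smooth and belongs to $\mathcal C(m,L',\mu')$ for some $L',\mu'$. We say that *pollution is triggered* if the last term of (5.4) is not identically zero along the trajectory.

### 5.2 Comparison and contagion

The first lemma shows that higher anticipated pollution raises early capital.

**Lemma 5.1.** *In either family, if $q\le\tilde q$, the best responses satisfy $k_t\le\tilde k_t$ on $[0,\tau]$.*

*Proof.* By (4.3), the feedback control is non-decreasing in $Y$ and non-increasing in $q$. The driver $\Lambda\,\partial_kF$ and the terminal value $\varepsilon\partial_kg$ are non-increasing in $k$ and non-decreasing in $q$. All are Lipschitz on the range (4.7).

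*Step 1: $\Delta k_t\le0$ implies $\Delta Y_t\ge0$.* Fix $t$, and put
$$
B=\{\Delta k_t\le0,\ \Delta Y_t<0\},\qquad\varsigma=\inf\{s\ge t:\Delta Y_s\ge0\}\wedge T.
$$
On $B$, for $s\in[t,\varsigma)$, we have $\Delta a_s\le C|\Delta k_s|$. The absolutely continuous process $x_s=\Delta k_s/G_{0,s}$ thus satisfies $x'\le C|x|$. Hence $\Delta k\le0$ on $[t,\varsigma]$. It follows that $\Delta Y_\varsigma\ge0$, by continuity if $\varsigma<T$ and by the terminal condition otherwise.

On the same interval, the difference of the drivers is at least $C\Delta Y_s$. So $e^{Cs}D_{0,s}\Delta Y_s$ is a supermartingale between $t$ and $\varsigma$ on $B$. It starts negative and ends non-negative, which forces $\mathbb P(B)=0$.

*Step 2: Conclusion.* On $[0,\tau]$, $\Delta a=A_0(\tilde Y)-A_0(Y)$. By Step 1 and Fubini's theorem, almost surely $x'\ge0$ for almost every time at which $x\le0$. Since $x_0=0$, we get $x\ge0$ on $[0,\tau]$. ∎

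When $\gamma_1\ne0$, a rare rise in $q$ may itself lead countries to trigger pollution. Anticipating this may trigger it on further trajectories, and so on. The next lemma, adapted from [14], bounds this cascade. For an integrable, $\mathcal F^0_\tau$-measurable $\xi$, put
$$
\Pi\xi=\int_0^\tau w(s)\,\mathbb E^0_s[\xi]\,ds.
$$

**Lemma 5.2.** *Every $B_0\in\mathcal F^0_\tau$ is contained in an event $B\in\mathcal F^0_\tau$ such that $\mathbb P(B)\le3\mathbb P(B_0)$ and $\Pi\mathbf 1_B\le3/4$ outside $B$.*

*Proof.* Define $B_{j+1}=B_j\cup\{\Pi\mathbf 1_{B_j}>3/4\}$ and $B=\bigcup_jB_j$. The second property follows by monotone convergence.

The operator $\Pi$ is symmetric on $L^2$, preserves positivity and fixes constants. Therefore
$$
\operatorname{Per}(E):=\mathbb E[\mathbf 1_E(1-\Pi\mathbf 1_E)]\in[0,\mathbb P(E)].
$$
With $E_j=B_{j+1}\setminus B_j$, symmetry gives
$$
\operatorname{Per}(B_{j+1})-\operatorname{Per}(B_j)=\mathbb E\big[\mathbf 1_{E_j}(1-2\Pi\mathbf 1_{B_j}-\Pi\mathbf 1_{E_j})\big]\le-\tfrac12\mathbb P(E_j).
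$$
Summing yields $\mathbb P(B\setminus B_0)\le2\operatorname{Per}(B_0)\le2\mathbb P(B_0)$. ∎

### 5.3 Construction of strong equilibria

**Proposition 5.1.** *Suppose that $\theta$ satisfies (5.2) and the following two conditions.*

*(a) For every externality $q$, the best response satisfies $Y\le y_1$, and $|\ell_s/\ell-1|\le10^{-3}$ on the support of $\nu$.*

*(b) $\tau e^{\delta\tau}|A_0(0)-\bar a|\le M/100$.*

*Then there are uncountably many equilibria. In one of them pollution is triggered almost surely. In another it is triggered with probability less than $0.01$.*

*Proof. Step 1: Reduction to time $\tau$.* For a non-negative $Q\in L^2(\mathcal F^0_\tau)$, consider the best response to $q_s=Q\Gamma_{\tau,s}$, $s\ge\tau$. Earlier values of $q$ do not enter the control problem. Put
$$
X_t(Q)=\frac{e^{\delta t}(\mathbb E^0_t[k_t]-\bar v(t))}M,\qquad\Xi(Q)=\eta^1\Gamma_{0,\tau}+z\int_0^\tau\zeta(t)\chi(X_t(Q))\,\Gamma_{t,\tau}\,dt.
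$$
By variation of constants in (3.3), equilibria correspond exactly to fixed points of $\Xi$, through $Q=q_\tau$. Pollution is triggered on $\{Q>\eta^1\Gamma_{0,\tau}\}$. By Lemma 5.1, $\Xi$ preserves order.

*Step 2: An almost linear response.* Since $a\le1$, we have
$$
k_s\le\hat k_s:=\kappa^1G_{0,s}+\int_0^sG_{t',s}\,dt',
$$
and $\hat k$ is independent of $W^0$. For $t,t'\le s$, a Gaussian computation gives
$$
\mathbb E[D_{t,s}G_{t',s}]\le e^{-\beta(s-t)}e^{(\sigma^2-\delta)(s-t')}.
$$
The choice of $R$ and the inequality $e^{-x}\ge1-x$ now imply
$$
\mathbb E\big[D_{t,s}e^{-\hat k_s/R}\big]\ge0.999\,e^{-\beta(s-t)}.
$$
By (5.1) and (a), for $t\le\tau$,
$$
0.999^2\,\ell e^{\beta t}\,\mathbb E^0_t[H(Q)]\le\mathbb E^0_t[Y_t]\le1.001\,\ell e^{\beta t}\,\mathbb E^0_t[H(Q)].
$$
Moreover, (3.2) gives $X_t(Q)=M^{-1}\int_0^te^{\delta s}\big(\mathbb E^0_s[A_0(Y_s)]-\bar a\big)ds$. Combining this with (5.2) and (b), we obtain
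$$
|X_t(Q)-I_t(Q)|\le\frac{1+I_t(Q)}{100},\qquad I_t(Q):=\int_0^tw(s)\frac{\mathbb E^0_s[H(Q)]}{H(z)}\,ds. \tag{5.5}
$$

*Step 3: Subsolutions.* Put $Z=\int\zeta(t)\Gamma_{t,\tau}\,dt$. This variable is independent of $\mathcal F^0_{t_0}$, and $\mathbb E|Z-1|\le10^{-5}$. For $E\in\mathcal F^0_\tau$, set
$$
Q_E=\eta^1\Gamma_{0,\tau}+zZ\mathbf 1_E.
$$
Let $S\in\mathcal F^0_{s_0}$. By (5.3), for $s\in[s_0,t_0]$,
$$
\mathbb E^0_s[H(Q_S)]\ge(1-10^{-5})H(z)\mathbf 1_S.
$$
On $S$, for $t\ge t_0$, we get $I_t(Q_S)\ge0.98$, and hence $X_t(Q_S)>0.9$. Thus $\Xi(Q_S)\ge Q_S$.

*Step 4: Supersolutions.* Let
$$
\xi=\frac{H(\eta^1\Gamma_{0,\tau})}{H(z)}+|Z-1|,
$$
so that $\mathbb E\xi\le2\cdot10^{-5}$. Apply Lemma 5.2 to $B_0=S\cup\{\Pi\xi>0.01\}$. By Markov's inequality, the resulting event satisfies $\mathbb P(B)\le3\mathbb P(S)+0.006$.

Subadditivity and (5.3) give $H(Q_B)/H(z)\le\mathbf 1_B+\xi$. Outside $B$, for all $t\le\tau$, we therefore have $I_t(Q_B)\le0.76$, and (5.5) gives $X_t(Q_B)<0.8$. Thus $\Xi(Q_B)\le Q_B$.

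The $\mathcal F^0_\tau$-measurable variables between $Q_S$ and $Q_B$ form a complete lattice for the almost sure order. By Tarski's theorem [17], an order-preserving self-map of a complete lattice has a fixed point. We obtain an equilibrium whose triggering event $E$ satisfies
$$
S\subset E,\qquad\mathbb P(E)\le3\mathbb P(S)+0.006. \tag{5.6}
$$
The choices $S=\Omega^0$ and $S=\emptyset$ give the two equilibria in the statement.

*Step 5: Uncountability.* Suppose that only countably many equilibria have triggering probability less than one. List their triggering events as $E_1,E_2,\dots$.

For each $j$, partition $\Omega^0$ into finitely many $\mathcal F^0_{s_0}$-events of probability at most $2^{-j-2}$. One of them, $S_j$, satisfies $\mathbb P(S_j\setminus E_j)>0$. Apply (5.6) to $S=\bigcup_jS_j$, which has probability at most $1/4$. The resulting event has probability less than one and differs from every $E_j$, a contradiction. ∎

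### 5.4 Optimality of the threshold

**Theorem 5.1.** *Assume (T), and let $0<m<n/e$ and $T>0$. There is a smooth economy, independent of $\theta$, that satisfies the assumptions of Section 4.1 with $F\ge m$ and has the following properties.*

1. *Production is non-increasing in pollution, and the pollution drift is non-decreasing in aggregate capital.*
2. *For every sufficiently small $\theta$, there is exactly one equilibrium.*
3. *For every sufficiently large $\theta$, there are uncountably many equilibria. Pollution is triggered almost surely in one, and with probability less than $0.01$ in another.*

*Proof.* Use Family I with $\tau=T/3$, $\mu=0$, $z=1$ and $\bar a=1/e$. The first property is immediate. Put $\lambda_\infty=\ln(n/(em))>0$, and choose
$$
0<b\le10^{-5}\min\Big\{1,\ \frac1{\lambda_\infty},\ \frac{m\lambda_\infty}{R\|\vartheta\|_\infty},\ \frac{u'(n)}{u'(m)}\Big\},\qquad\ell=b\lambda_\infty. \tag{5.7}
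$$
None of these choices depends on $\theta$. By (5.1), every best response satisfies $\bar Y(0)\le b(\lambda_*+\bar Y(0))$, and so
$$
Y\le2b\lambda_*. \tag{5.8}
$$

*Step 1: Large $\theta$.* On the support of $\vartheta$, we have $m\le F\le m+bR\|\vartheta\|_\infty$. Lemma 4.1 and (5.8) give
$$
\lambda_\infty-\frac{bR\|\vartheta\|_\infty}m\le\lambda_s\le(1+2b)\lambda_*.
$$
Since $\lambda_*\to\lambda_\infty$, condition (a) holds for large $\theta$. Condition (b) also holds, because $A_0(0)\to1/e$ while $M$ is fixed. Proposition 5.1 applies.

*Step 2: Small $\theta$.* We have
$$
\lambda_*=\varepsilon u'(m-ne^{-\lambda_*-1})\ge\varepsilon u'(m).
$$
As $\theta\to0$, it follows that $\lambda_*\to\infty$ and $\lambda_*/\varepsilon\to u'(m)$. For small $\theta$, every best response therefore satisfies
$$
Y_t\le4b\varepsilon u'(m)\le\varepsilon u'(n)\le\lambda_t\qquad(t\le\tau).
$$
Thus $a_t\le1/e$ and $X_t(Q)\le0$ for every $Q$. The map $\Xi$ is constant and has exactly one fixed point. ∎

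Theorems 4.1 and 5.1 combine as follows.

**Corollary 5.1.** *Assume (T), and fix $T,m>0$. Every economy satisfying Section 4.1 with $F\ge m$ has a unique equilibrium for all sufficiently large $\theta$ if and only if $m\ge n/e$.*

### 5.5 Optimality of the horizon

Fix $L$ and $\mu$. Let $T^*(\theta,m)$ be the supremum of those $T\geq 0$ for which every economy in $\mathcal C(m,L,\mu)$ has exactly one equilibrium on each horizon in $(0,T]$.

**Theorem 5.2.** *Assume (T) and $\mu>\delta+\rho$.*

1. *If $m>n/e$ and $\sigma^2<2\delta+\rho$, then*
$$
T^*(\theta,m)=\frac{\ln\theta}{\mu-\delta-\rho}+O(1)\qquad(\theta\to\infty).
$$
2. *If $m=n/e$, then $T^*(\theta,m)\to\infty$.*
3. *If $\sigma^2<\delta$, there is $C$ such that, for all $m\in[n/(2e),n/e)$,*
$$
\frac1C\ln\frac1{n/e-m}-1\le\liminf_{\theta\to\infty}T^*(\theta,m)\le\limsup_{\theta\to\infty}T^*(\theta,m)\le\frac2{\mu-\delta-\rho}\ln\frac1{n/e-m}+C.
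$$

*Proof.* The second assertion and the lower bounds follow from Theorems 4.1 and 4.2. For the upper bounds, we place the examples in the prescribed class. Fix $\tau=4n$ and let $T\ge3\tau$. The constants below do not depend on $T$, $\theta$ or $m$.

*Step 1: The drift.* Differentiating (5.4) gives
$$
|\partial_v\Phi^1|+|\partial_t\Phi^1|\le C(z+z/M).
$$
By monotone convergence,
$$
\lim_{z\downarrow0}\frac{H(z)}z=e^{-\mu\tau}\int e^{(\mu-\beta)s}\,\nu(ds)\ge\frac1Ce^{(\mu-\beta)T}.
$$
For small $z$, we thus have $z/M\le C\ell^{-1}e^{-(\mu-\beta)T}$. Suppose that
$$
T\ge\frac{\ln(1/\ell)}{\mu-\beta}+C \tag{5.9}
$$
with $C$ large enough. We can then choose $z$ so that $|\partial_v\Phi^1|\le1$ and $|\partial_t\Phi^1|\le\mu$. Since $\partial_q\Phi^1=\mu$, the drift meets the conditions defining $\mathcal C(m,L,\mu)$.

*Step 2: Above the threshold.* Use Family II with $\ell=\varepsilon$ and $\bar a=A_0(0)$. The function $\partial_kg=e^{-k/R}h(q)$ is bounded by one and is $1$-Lipschitz. Under (5.9), the economy therefore belongs to the class.

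Condition (b) is immediate. Condition (a) holds for large $\theta$, uniformly in $T$, because $Y\le\varepsilon$. Proposition 5.1 gives multiple equilibria whenever (5.9) holds. This proves the first assertion.

*Step 3: Below the threshold.* Use Family I with $\bar a=1/e$. Since $\sigma^2<\delta$, the constant $R$ is bounded independently of $T$. Also $\lambda_\infty\le\ln2$.

Take $b=b_0\lambda_\infty$, with $b_0>0$ small and independent of $m$ and $T$. Then (5.7) holds. Since $|F_0'|\le1/2$, we can also ensure that $F$ and $\nabla_kF$ are $1$-Lipschitz. Furthermore,
$$
\ell=b_0\lambda_\infty^2\ge\frac1C\Big(\frac ne-m\Big)^2.
$$
Choose $T$ and $z$ as in Step 1. The first step of the proof of Theorem 5.1 applies unchanged and gives multiple equilibria for all large $\theta$. Inequality (5.9) yields the last upper bound. ∎

**Discussion.** Below the threshold, the shadow price $\theta\lambda$ of the budget is of order $\theta$ in poor states. The incentive to protect future production then grows as fast as the adjustment cost. Above the threshold, this shadow price stays bounded and investment reacts at order $1/\theta$. Multiplicity appears once the discounted amplification $e^{(\mu-\delta-\rho)T}$ compensates for that factor. The common noise can affect only the bounded term of the resulting horizon.

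The uniqueness theorems hold for all $d$ and $(\gamma_j)$, but the examples need (T). We have not proved optimality when $d=1$ or when every component of the externality is noisy. The horizon at $\mu=\delta+\rho$, and its rate of divergence at $m=n/e$, are also left open.
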